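# Validating Feature Hierarchies in Tree Ensembles: Rankings over All Paths Are Decidable for Two Levels and Undecidable for Three

Claude

*Autonomous unpublished manuscript*

## Abstract

Asymmetric interaction indices let an analyst build a feature hierarchy into the explanation of a tree ensemble. A hierarchy only sorts features into levels, while an index also needs a monotone path of inclusion probabilities. We ask whether a ranking of two features or interactions can be *validated*, that is, shown to hold for every such path. We consider trees with rational data, and we normalize the indices so that first-order attributions are Owen's path values, which satisfy efficiency. With at most two levels, validation is decidable; the proof uses a recent algorithm for integrals of algebraic functions. With three or more levels, it is undecidable at every interaction order. This holds even for one fixed, very large tree in which only the leaf values vary, and whether or not upstream levels must stay ahead of downstream ones. The same threshold applies to deciding whether a ranking follows from the standard attribution axioms, with symmetry required only within levels. For any fixed number of levels, the worst-case margin can still be approximated additively, in time polynomial in the input size and the inverse error.

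## 1 Introduction

Game-theoretic explanations of tree ensembles are popular largely because they can be computed exactly [1, 2]. TreePII [3] recently extended exact computation to asymmetric Probabilistic Interaction Indices (PIIs), which integrate derivatives of the multilinear extension along a path. In its income prediction example, features are sorted into three levels with inclusion probabilities $t$, $t^2$ and $t^3$.

Domain knowledge may justify the three levels, but it seldom justifies the three functions. If another path for the same hierarchy reverses a ranking, then the ranking reflects a choice made by the analyst. Choi and Choi [3] leave the selection and validation of hierarchies to future work. The most basic validation question is whether one feature, or one interaction, outranks another along *every* admissible path.

We determine exactly when this question is decidable. The answer depends on the number of levels, and three levels are already too many. The obstacle is not the size of the model: it is present for a single tree of constant size, in which the path itself can be made to run an arbitrary computation.

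The paper makes three contributions:

- For at most two levels, we prove that optimal paths have a computably bounded number of pieces, and deduce that validation is decidable (Theorem 1).
- For three or more levels, we prove that validation is undecidable. We also show that no algorithm can tell an interaction that is relatively negligible on every path from one that is the largest on some path (Theorem 2).
- We transfer the threshold to the attribution axioms, show that the degree of a path reversing a ranking has no computable bound, and give an additive approximation scheme (Section 5).

All results use the normalization in Equation 2, which Remark 1 compares with that of [3].

## 2 Preliminaries

This section defines the indices and the validation problem, and reviews earlier work.

### 2.1 Notations

Appendix A lists the main symbols.

**Games.** Let $N=\{1,\dots,n\}$ be the features and $g:2^N\to\mathbb R$ a game. Its multilinear extension [4] and marginal interactions are

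$$G(\mathbf p)=\sum_{T\subseteq N}g(T)\prod_{i\in T}p_i\prod_{i\notin T}(1-p_i),\qquad G_S=\Big(\prod_{i\in S}\frac{\partial}{\partial p_i}\Big)G. \tag{1}$$

The *order* of $S$ is $k=|S|\ge1$.

**Trees.** For a tree and an instance $\mathbf x$, the value $g(T)$ is the expected leaf value under the following rule. Splits on features in $T$ follow $\mathbf x$, and other splits follow the proportions of the background data. The game of an ensemble is the sum over its trees. All numerical inputs are rational. We write $B$ for the sum, over the trees, of the largest absolute leaf value, so $|g|\le B$.

**Hierarchies and paths.** A *hierarchy* with $m$ levels assigns each feature $i$ a level $a(i)\in\{1,\dots,m\}$. A *path* is a continuous map $\mathbf q:[0,1]\to[0,1]^m$ with nondecreasing coordinates, running from $\mathbf 0$ to $\mathbf 1$. It sets $p_i(t)=q_{a(i)}(t)$. A path is *ordered* if $q_1\ge\dots\ge q_m$ at all times, so that upstream features are always at least as likely to be present.

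### 2.2 Path-Induced Indices and Validation

The index of $S$ along $\mathbf q$ is

$$I_S(\mathbf q)=\int_0^1G_S(\mathbf p(t))\,d\tau_S(t),\qquad \tau_S=\frac1{|S|}\sum_{i\in S}p_i. \tag{2}$$

Since $d\tau_S$ is a probability measure, this is a PII [5]. It does not depend on the speed at which the path is traversed. With one level it is the Shapley interaction index [6].

For $k=1$, Equation 2 is Owen's path value [4]. Features arrive at independent times with distribution functions $p_i$, and each receives its expected marginal contribution. These attributions are *efficient*: they sum to $g(N)-g(\emptyset)$. The power paths $q_a=t^{c_a}$ give the weighted Shapley values [7].

**Validation problem.** Given an ensemble, an instance, a hierarchy and two sets $S,S'$ of order $k$, decide whether $I_S(\mathbf q)\ge I_{S'}(\mathbf q)$ for every path $\mathbf q$. *Ordered validation* asks the same question for every ordered path.

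**Remark 1.** TreePII integrates against $dt$ for every $S$. This agrees with Equation 2 when $\tau_S(t)=t$. For other polynomial paths, Equation 2 adds the polynomial weight $\tau_S'(t)$ to the integrand. The distinction matters here. With a common measure $dt$, a path can linger near any admissible point, so validation reduces to the decidable pointwise inequality $G_S\ge G_{S'}$. However, the resulting first-order attributions are generally not efficient. Corollary 1 shows that our first-order problem is the one forced by efficiency together with the other usual axioms.

The next lemma shows that restricting attention to polynomial paths does not change either problem. A *$K$-lattice path* is a path along the edges of the grid $\{0,1/K,\dots,1\}^m$.

**Lemma 1 (Stability).** *For any two paths,*

$$|I_S(\mathbf q)-I_S(\mathbf q')|\le2^{k+2}nB\,\|\mathbf q-\mathbf q'\|_\infty .$$

*Up to reparametrization, every path is within $1/K$ of a $K$-lattice path, and is a uniform limit of polynomial paths with rational coefficients. If the path is ordered, these approximations can be chosen ordered.*

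*Intuition of proof.* Integrate by parts, round down to the grid, and take Bernstein polynomials. See Appendix B.1.

### 2.3 Earlier Work on Asymmetric and Robust Explanations

Weber [8] showed that dropping symmetry from the usual axioms leads to random-order values. Haimanko [9] showed that keeping symmetry within infinite classes of players leads to mixtures of path values.

Algorithmic work has concentrated on evaluating one given index. This includes symmetric indices on trees [1, 2, 10, 11], indices computable from expected values [12], indices defined by a causal graph [13], and path-induced indices [3]. Work on robustness varies the feature distribution [14] or the leaf outputs [15] while keeping the index fixed. We fix the model and the data, and let the index range over all paths that a hierarchy permits.

## 3 Validation with Two Levels

**Theorem 1 (Decidability for Two Levels).** *For $m\le2$, validation and ordered validation are decidable at every order.*

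With two levels, a path is the completed graph of a nondecreasing function $y=h(s)$, where $s=q_1$ and $y=q_2$. Integration by parts turns $I_S-I_{S'}$ into

$$\mathcal C(h)=\int_0^1P(s,h(s))\,ds \tag{3}$$

for a polynomial $P\in\mathbb Q[s,y]$. The graph of $h$ lies in a domain $\mathcal D$. This is the unit square or, in the ordered case, the triangle $0\le y\le s\le1$. The main difficulty is that a minimizer could be a staircase with infinitely many steps.

**Proposition 1 (Finite Structure of Optimal Paths).** *Suppose $\partial P/\partial y\not\equiv0$. One can compute an integer $N_0$ and finitely many continuous algebraic functions, defined over the algebraic numbers, with the following property. For every minimizer $h$ of Equation 3, the interval $[0,1]$ splits into at most $N_0$ intervals, and on the interior of each, $h$ is constant or equals one of these functions.*

*Intuition of proof.* Describe a horizontal step by its two endpoints and its height. Optimality places this triple on a surface whose normal has nonnegative entries. Successive steps increase all three coordinates, and such a surface contains no long increasing chain. See Appendix B.2.

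Proposition 1 reduces validation to finding the signs of finitely many sums of integrals of algebraic functions. These sums can be tested for zero by the algorithm of Sertöz, Ouaknine and Worrell [17]. Appendix B.3 completes the proof of Theorem 1.

## 4 Validation with Three or More Levels

**Theorem 2 (Undecidability for Three Levels).** *Fix $m\ge3$, an order $k\ge1$ and a rational $\varepsilon\in(0,1)$. For each statement below there is a fixed decision tree structure, with a fixed instance, background dataset, $m$-level hierarchy and sets of order $k$, such that the statement holds when the only input is the list of rational leaf values.*

*(a) Validation and ordered validation are undecidable. Both are complete for the class of co-recursively enumerable problems.*

*(b) No algorithm distinguishes the following two cases:*

- *every path satisfies $|I_S|\le\varepsilon\max_{|S'|=k}|I_{S'}|$;*
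- *some ordered polynomial path satisfies $|I_S|=\max_{|S'|=k}|I_{S'}|>0$.*

Part (b) concerns a plot of the top interactions, scaled by its largest entry. It shows that the problem remains undecidable when the two possible answers are far apart on that scale.

The proof encodes a counter machine first in polynomial maps, then in paths, and finally in a tree.

### 4.1 Counter Machines as Polynomial Maps

Fix a two-counter machine for which

$$H=\{e\in\mathbb N:\text{the machine halts when started with counters }(e,0)\}$$

is complete for the recursively enumerable sets [21]. The *orbit* of a number under a set of maps consists of its images under all finite compositions, including the empty one.

**Proposition 2 (Halting as a Meeting of Orbits).** *There are a finite set $\mathcal U\subset\mathbb Q[w]$ of polynomials mapping integers to integers, integers $r\ge4$ and $w_{\min}\ge100$, and a computable sequence of integers $w_e\ge w_{\min}$ tending to infinity, such that:*

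*(i) $\Psi(w)/w\ge2$ for all $\Psi\in\mathcal U$ and all real $w$ with $w\le-r$ or $w\ge w_{\min}$;*

*(ii) $e\in H$ if and only if some $w$ in the orbit of $w_e$ has $-w$ in the orbit of $-r$.*

*Intuition of proof.* The counters are stored in the power of $2$ dividing $w$ and the power of $3$ dividing $w-1$. Any map may be applied at any time, but an illegal instruction leaves a permanent mark in the residues of $w$. See Appendix B.4.

### 4.2 Polynomial Maps as Paths and Trees

Put $\alpha=-1/w_e$, $\beta=1/r$ and $\Omega_0=[-1/w_{\min},\beta]$. For each $\Psi\in\mathcal U$ define

$$\psi(a)=-1/\Psi(-1/a).$$

Let $d=\deg\Psi$. By (i), the polynomial $a^d\Psi(-1/a)$ has no zero on $\Omega_0$. So $\psi$ is a smooth rational function there, with

$$\psi(0)=0,\qquad 0<\psi(a)/a\le\tfrac12\quad(a\ne0). \tag{4}$$

Write $\psi=\mathrm{num}_\psi/\mathrm{den}_\psi$ with rational polynomials and $\mathrm{den}_\psi\ge1$ on $\Omega_0$. Define the symmetric polynomial

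$$\Pi(X,Z)=\prod_\psi\big(\mathrm{den}_\psi(Z)X-\mathrm{num}_\psi(Z)\big)\big(\mathrm{den}_\psi(X)Z-\mathrm{num}_\psi(X)\big).$$

Rescale $q_1,q_2,q_3$ affinely to functions $X,Y,Z$ running from $\alpha$ to $\beta$. We use three penalties and one reward:

$$E_1=\int(Y-Z)^2\,dX,\qquad E_2=\int\Pi^2\,(X+Z)^2\,dY,\qquad E_3=\int(X-Y)^2\,dZ,$$

$$E=E_1+E_2+E_3,\qquad W=\int\Pi^2\,(X-Z)^{2R}\,dY .$$

**Proposition 3 (Only Halting Computations Earn the Reward).** *There are positive integers $R$ and $C$, independent of $e$, such that:*

*(i) if $e\in H$, some ordered path has $E=0<W$;*

*(ii) if $e\notin H$, every path, ordered or not, has $W\le CE$.*

*Intuition of proof.* The penalties $E_1$ and $E_3$ make the three levels advance in rounds. The penalty $E_2$ makes each round either apply one of the maps $\psi$ or jump from $-b$ to $b$. Only the jump is rewarded. A path that jumps at scale $\sigma$ has only $O(\log(1/\sigma))$ rounds, so small errors cannot accumulate enough to fake a halting computation. See Appendix B.5.

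**Lemma 2 (Realization by a Tree).** *Let $P_1,\dots,P_J\in\mathbb Q[q_1,q_2,q_3]$ have degree at most $d$, and let $a_1,\dots,a_J\in\{1,2,3\}$. For each $k$ there is a tree with a three-level hierarchy and sets $S_1,\dots,S_J$ of order $k$ such that*

$$I_{S_j}(\mathbf q)=\int P_j(\mathbf q)\,dq_{a_j}$$

*on every path. Every other index of order $k$ is identically $0$ or $\pm I_{S_j}$ for some $j$. The leaf values are linear in the coefficients of the $P_j$, and nothing else depends on those coefficients.*

*Intuition of proof.* Several features in the same level supply the powers of $q_a$. Pairs of features with opposite signs cancel all unwanted interactions. See Appendix B.6.

Appendix B.7 combines these statements to prove Theorem 2.

### 4.3 Comparison against Earlier Results

The closest undecidability results we know concern linear inequalities between graph homomorphism densities, by Hatami and Norine [23], and between subword counts, by Seki [24]. We borrow from [23] the plan of combining a penalty that enforces a discrete structure with a much smaller reward. Their construction uses a separate gadget for each unknown of a Diophantine problem. A ranking with three levels provides only one line integral in three dimensions, so we carry the whole computation in one real number. Storing counters in prime exponents goes back to Minsky [21] and Conway [22]. Proposition 2 does so without a case distinction or an external control state.

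For two levels, the closest result is Sussmann's local finiteness theorem for analytic time-optimal control in the plane [18]. We need a computable bound and must allow the constraint $q_2\le q_1$, so we give a direct proof. Its first-order conditions are those of ironing [19], and its decomposition is in the spirit of monotone cells [20].

## 5 Applications

We first restate the threshold without reference to paths. Suppose that each of the $m$ levels has an infinite supply of features. Call a rule $\phi$, defined on all games with finitely many features, *admissible* if:

- it is linear and efficient;
- it is nonnegative on monotone games;
- it gives zero to null features, and adding such features changes no other attribution;
- it respects every relabeling that preserves levels.

**Corollary 1 (Consequences of the Axioms).** *For a given game, $\phi_i\ge\phi_j$ holds for every admissible rule if and only if $I_{\{i\}}\ge I_{\{j\}}$ on every path. For tree ensembles, whether the axioms imply a given ranking is therefore decidable for $m\le2$ and undecidable for $m\ge3$.*

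The equivalence is essentially Haimanko's theorem [9]. Appendix B.8 includes a short proof.

For power paths, each index is a rational function of the exponents, so validation over that family is decidable by quantifier elimination [16]. The same is true for polynomial paths of any given degree. One might hope that a sufficiently high degree covers all cases.

**Corollary 2 (No Finite Test).** *For the tree of Theorem 2(a), in both the ordered and the unordered problem:*

*(i) no computable function of the leaf values bounds the least degree of a polynomial path that reverses an invalid ranking;*

*(ii) no sound system of algorithmically checkable certificates covers all valid rankings;*

*(iii) the real leaf vectors with a valid ranking cannot be described by a finite Boolean combination of polynomial inequalities.*

An additive tolerance restores tractability.

**Proposition 4 (Approximate Validation).** *Fix $m$ and $k$. The infimum of $I_S-I_{S'}$ over all paths, or over ordered paths, can be computed within $\varepsilon B$ in time polynomial in the input size and $1/\varepsilon$. The algorithm also returns a path attaining the reported value.*

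*Intuition of proof.* Solve a shortest path problem on a grid. See Appendix B.8.

## 6 Conclusion

Evaluating an asymmetric explanation along a given path is tractable, but checking that a ranking depends only on the hierarchy is a different problem. For the indices of Equation 2, it is decidable with two levels and undecidable with three. A general validation method for three or more levels must therefore restrict the paths, accept an additive tolerance, or sometimes give no answer.

## Limitations

The tree in Theorem 2 has constant but enormous size, and it is built for the reduction. The theorem makes no claim about typical trained models, and we report no experiments. It depends on the normalization in Equation 2, as Remark 1 explains. Theorem 1 relies on the preprint [17] and gives no practical running time. We do not settle the problem in Theorem 2(b) for two levels.

## Broader Impact

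A party that chooses the path may be able to choose the reported ranking. Proposition 4 gives auditors a way to measure this freedom. Theorem 2 shows why a general audit has to specify a tolerance or a family of paths.

## A Table of Notations

| Notation | Description |
|---|---|
| $n$, $m$, $k$ | Number of features, number of levels, interaction order |
| $g$, $G$, $G_S$, $B$ | Game, multilinear extension, marginal interaction, bound on the game |
| $\mathbf q$, $I_S$ | Path and the index it induces |
| $P$, $\mathcal C$, $\mathcal D$ | Integrand, cost and domain for two levels |
| $H$ | Halting set of the fixed machine |
| $\Psi\in\mathcal U$, $\psi$ | Integer map and its version in the coordinate $a=-1/w$ |
| $X,Y,Z$ | Three levels rescaled to $[\alpha,\beta]$ |
| $E$, $W$ | Penalty and reward |

## B Full Proofs

We use standard facts about semialgebraic sets [16]. Their first-order theory is decidable, and they have effective decompositions into smooth cells. Semialgebraic functions of one variable are piecewise smooth and monotone. Connected components are joined by semialgebraic paths. For sets defined over the algebraic numbers, an algebraic point can be computed in each component.

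### B.1 Proof of Lemma 1

Each partial derivative of $G_S$ is at most $2^{k+1}B$ in absolute value on the unit cube. Since $\tau_S-\tau_S'$ vanishes at both ends, where primes refer to the second path, integration by parts gives

$$I_S(\mathbf q)-I_S(\mathbf q')=\int\big(G_S(\mathbf p)-G_S(\mathbf p')\big)\,d\tau_S-\int(\tau_S-\tau'_S)\,dG_S(\mathbf p').$$

Each term is at most $2^{k+1}nB\|\mathbf q-\mathbf q'\|_\infty$ in absolute value.

For the lattice path, follow $\lfloor K\mathbf q\rfloor/K$. At each jump, pause $\mathbf q$ and raise the jumping coordinates one at a time, in the order $1,\dots,m$. The distance stays at most $1/K$, and an ordered path stays ordered.

Traverse the lattice path at constant speed. Its Bernstein polynomials have rational coefficients and converge uniformly. They preserve the endpoints, monotonicity and the order of the coordinates. ∎

### B.2 Proof of Proposition 1

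A *chain* in $\mathbb R^3$ is a sequence that strictly increases in all three coordinates. An *increasing arc* is a $C^1$ arc whose three coordinates have positive derivatives.

**Lemma 3.** *If a bounded semialgebraic set $\Sigma\subset\mathbb R^3$ contains no increasing arc, then its chains have bounded length.*

*Proof.* The set $\Sigma$ has empty interior. By cell decomposition, it is a finite union of pieces of three kinds:

- points;
- smooth arcs on which the derivative of each coordinate has constant sign;
- up to a permutation of coordinates, graphs of smooth functions $\varphi$ over cells $U=\{(s,u):s_-<s<s_+,\ b_-(s)<u<b_+(s)\}$, where $b_\pm$ are continuous, monotone and semialgebraic.

It suffices to show that no piece contains a chain of length two. An arc containing one would be increasing.

On a graph, both partial derivatives of $\varphi$ are nonpositive. Otherwise the direction $(1,\eta)$ or $(\eta,1)$, with $\eta>0$ small, would give an increasing arc. Let $(s_1,u_1),(s_2,u_2)\in U$ with $s_1<s_2$ and $u_1<u_2$. On $[s_1,s_2]$, put

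$$u(s)=\tfrac12\big(\max(b_-(s),u_1)+\min(b_+(s),u_2)\big).$$

Both terms are nondecreasing: if $b_-$ or $b_+$ is nonincreasing, its term is constant. By monotonicity, $b_-<u_2$ and $b_+>u_1$ on the whole interval, since these inequalities hold at both ends. So the first term is smaller than the second. Hence the graph of $u$ lies in $U$, and $u_1<u<u_2$.

Adding two vertical segments gives a nondecreasing semialgebraic path in $U$ between the two points. Therefore $\varphi(s_2,u_2)\le\varphi(s_1,u_1)$, and the corresponding points do not form a chain. ∎

Put $\rho=\partial P/\partial y$. Up to a constant, $\mathcal C(h)$ is the integral of $\rho$ over the region below $h$. Let $h$ be a minimizer, and let $\gamma$ be its graph with the jumps filled in. Let $\mathcal Z$ be the union of the boundary of $\mathcal D$ and the zeros of $\rho$ in $\mathcal D$.

**Step 1: the shape of $\gamma$ away from $\mathcal Z$.** Take a short piece of $\gamma$ whose bounding rectangle avoids $\mathcal Z$. If $\rho>0$ there, the piece must go right and then up, since lowering it would otherwise reduce the cost. If $\rho<0$, it must go up and then right.

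So near each point outside $\mathcal Z$, the curve $\gamma$ is an axis-parallel segment or a corner. We call these corners *free*.

**Step 2: the number of free corners is bounded.** Each free corner is an end of a maximal horizontal segment $[s,s']\times\{y\}$ of $\gamma$ with $0<y<1$. Define the polynomial

$$\Phi(s,y,s')=\int_s^{s'}\rho(\xi,y)\,d\xi .$$

Fix $\xi\in(s,s')$, and replace $h$ by $\max(h,y+\eta)$ to the right of $\xi$. This is feasible for small $\eta>0$. Because the segment is maximal, the cost changes by $\eta\Phi(\xi,y,s')+o(\eta)$. Hence $\Phi(\xi,y,s')\ge0$. Replacing $h$ by $\min(h,y-\eta)$ to the left of $\xi$ likewise gives $\Phi(s,y,\xi)\le0$. Letting $\xi$ tend to either end, we obtain at $(s,y,s')$

$$\Phi=0,\qquad \Phi_s=-\rho(s,y)\ge0,\qquad \Phi_{s'}=\rho(s',y)\ge0 .$$

There are three cases.

- *The left end is free.* Then $\Phi_s>0$, and $\gamma$ arrives vertically. Lowering the whole segment by a small $\eta$ changes the cost by exactly $-\int_{y-\eta}^y\Phi(s,v,s')\,dv$. Hence $\Phi_y\ge0$.
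- *The right end is free, and $\mathcal D$ is the square or $s>y$.* Then $\Phi_{s'}>0$, and $\gamma$ leaves vertically. Raising the segment changes the cost by $\int_y^{y+\eta}\Phi(s,v,s')\,dv$. Hence $\Phi_y\ge0$.
- *The right end is free, $\mathcal D$ is the triangle, and $s=y$.* Again $\Phi_{s'}>0$. Raise the segment while its left end slides along the diagonal. The cost changes by $\int_y^{y+\eta}\Phi(v,v,s')\,dv$. Hence $\Phi_s+\Phi_y\ge0$.

The triple $(s,y,s')$ therefore lies in the subset $\Sigma=\Sigma_1\cup\Sigma_2$ of $[0,1]^3$, where

$$\Sigma_1=\{\Phi=0,\ \nabla\Phi\ge0,\ \nabla\Phi\ne0\},$$

$$\Sigma_2=\{\Phi=0,\ s=y,\ \Phi_s+\Phi_y\ge0,\ \Phi_{s'}>0\}.$$

Along an increasing arc in either set, $\Phi$ would be both zero and strictly increasing. By Lemma 3, chains in each set have bounded length, and so do chains in $\Sigma$. We compute a bound by testing lengths $1,2,\dots$ until no chain exists.

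Successive maximal horizontal segments give a chain of triples, and each segment has two ends. This bounds the number of free corners.

**Step 3: the shape of $\gamma$ between free corners.** Cut $[0,1]$ at finitely many algebraic points so that the following holds over each remaining open interval:

- $\mathcal Z$ consists of graphs $c_0<\dots<c_d$ of continuous monotone algebraic functions;
- all comparisons between the numbers $P(s,c_i(s))$ have constant outcomes.

Cut further at the abscissae of the free corners. Let $V$ be an open subinterval of one of the resulting intervals. We claim that if $\gamma$ meets at most $j$ of the graphs over $V$, then $h$ has at most $2^{j+1}-1$ pieces on $V$.

For $j=0$, Step 1 shows that $h$ is constant. Otherwise, the graphs that $\gamma$ meets are consecutive, say $c_a,\dots,c_b$. Choose $c_i$ among them with the least value of $P(s,c_i(s))$. Suppose that $\gamma$ meets $c_i$ at two points with abscissae $s_1<s_2$.

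Between these points, $\gamma$ stays in the band $c_a\le y\le c_b$. Indeed, an excursion from the band would avoid $\mathcal Z$ and have no corner. It would be an axis-parallel segment with both ends on one monotone graph and its interior off that graph, which is impossible.

The function $P(s,\cdot)$ is strictly monotone between consecutive graphs. So $P(s,h(s))\ge P(s,c_i(s))$ on $(s_1,s_2)$, with strict inequality off $\mathcal Z$. Since $c_i$ is monotone and $c_i(s_1)\le c_i(s_2)$, replacing $h$ by $c_i$ on this interval is feasible. Optimality thus forces $(s,h(s))\in\mathcal Z$ for almost every $s\in(s_1,s_2)$.

Consequently this part of $\gamma$ leaves $\mathcal Z$ only along vertical segments. Each of them leads to a higher graph. There are finitely many, because the graphs are separated over $[s_1,s_2]$. Since this part starts and ends on $c_i$, there are none, and it follows $c_i$.

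The abscissae at which $\gamma$ meets $c_i$ therefore form an interval, and $h=c_i$ in its interior. On either side of this interval, $\gamma$ meets at most $j-1$ graphs. The claim follows by induction. Together with Step 2, it gives a computable $N_0$. ∎

### B.3 Proof of Theorem 1

One level is the special case in which the second level is empty. Write

$$I_S-I_{S'}=\int P_1\,ds+P_2\,dy$$

with $P_1,P_2\in\mathbb Q[s,y]$. Choose a polynomial $U$ with $U_y=P_2$. Then Equation 3 holds with $P=P_1-U_s+U(1,1)-U(0,0)$. Every path determines a nondecreasing $h$, and every such $h$ gives a path by filling in its jumps.

If $P$ does not depend on $y$, the cost is a computable rational constant. Otherwise, a minimizer exists by Helly's selection theorem, and Proposition 1 applies.

Enumerate the finitely many sequences of at most $N_0$ piece types. For each sequence, the feasible breakpoints and constant heights form a semialgebraic set defined over the algebraic numbers. Extend each algebraic piece continuously by constants beyond its interval. The cost is then a $C^1$ function of the parameters. Its gradient is semialgebraic, because each entry is a difference of values of $P$ at a breakpoint or the integral of $\rho$ along a horizontal segment.

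Decompose the parameter set into smooth cells. In each cell, consider the points where the gradient is orthogonal to the cell. This set is semialgebraic and computable. The cost is constant on each of its connected components, since its derivative vanishes along piecewise smooth paths in the set. A global minimizer lies in one of these components.

Compute an algebraic point in every component. The minimum of $\mathcal C$ is the least of the costs at these finitely many feasible points. Each such cost is a finite sum of *1-periods*: integrals of univariate algebraic functions, with integrands and endpoints defined over the algebraic numbers.

The algorithm of [17] takes finitely many 1-periods and computes all linear relations among them with algebraic coefficients. In particular, it decides whether each of our sums is zero. If a sum is nonzero, numerical integration determines its sign. The ranking is valid exactly when none of the sums is negative. ∎

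### B.4 Proof of Proposition 2

View the machine as a finite set of transitions $u\to u'$. Each transition increments one counter, decrements it, or asserts that it is zero. A decrement is legal only on a positive counter, and a zero test is legal only on a zero counter. Thus $e\in H$ exactly when legal transitions lead from the start state $u_0$, with counters $(e,0)$, to the halting state $u_h$.

**Encoding.** Name the states by integers at least $2$. Choose a prime $Q\ge7$ such that $0$, $\pm1$, the states and their negatives are all distinct modulo $Q$. Let $r\in[1,6Q]$ satisfy $r\equiv4\pmod6$ and $r\equiv u_h\pmod Q$. Put $w_{\min}=100Q$.

Let $v_p$ denote the $p$-adic valuation. An integer $w$ encodes state $u$ and counters $(n_1,n_2)$ if

$$w\equiv u\pmod Q,\qquad v_2(w)=n_1+1,\qquad v_3(w-1)=n_2+1 .$$

Valuation zero will mark an illegal operation. Both valuations are positive exactly when $w\equiv4\pmod6$.

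Let $w_e$ be the least integer at least $w_{\min}$ that encodes $u_0$ and $(e,0)$. It exists by the Chinese remainder theorem, and $w_e\ge2^{e+1}$.

**Transition maps.** Fix a transition $u\to u'$. Put $(p,y)=(2,w)$ if it acts on the first counter, and $(p,y)=(3,w-1)$ otherwise. Define

$$A=\begin{cases}(p-1)\,y\,(1-y^2)^2&\text{for an increment},\\ (1/p-1)\,y\,(1-y^2)^2&\text{for a decrement},\\ (1-y^2)^5\,(1-y^2/p^2)^2&\text{for a zero test}.\end{cases}$$

For $p\in\{2,3\}$, every integer $y$ satisfies $p\mid y$ or $p\mid1-y^2$. So $A$ takes integer values at integers. Choose an integer $\lambda$ with $\lambda\equiv1\pmod{p^2}$ and $\lambda\equiv0\pmod{6Q/p}$, and set

$$\Psi(w)=w+\lambda A+36\,w(w-1)\,\Gamma(w).$$

We choose $\Gamma\in\mathbb Z[w]$ by interpolation modulo $Q$. We require $\Psi$ to send the residue $u$ to $u'$, and every other nonzero residue to $1$. This is possible because $Q\mid\lambda$, the residue $1$ is fixed automatically, and $36w(w-1)$ is invertible at residues other than $0$ and $1$.

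Next, add to $\Gamma$ a large positive multiple of $Qw^d$, with $d$ odd and larger than the degree of the current $\Psi$. This changes no residue modulo $Q$. Since $(w-1)w^d\ge\frac34|w|^{d+1}$ for $|w|\ge4$, it ensures $\Psi(w)/w\ge2$ for all real $|w|\ge4$.

We now track the two valuations at an integer $w\ne0,1$. For either counter, the last term of $\Psi$ has valuation at least two more than the current one.

*The other counter is unchanged.* Its prime is $p'=6/p$, and its variable $y'=y\pm1$ divides $1-y^2$. All denominators in $A$ are powers of $p$, and $p'\mid\lambda$. So $v_{p'}(\lambda A)>v_{p'}(y')$, and this valuation is preserved.

*The active counter.* Let $v=v_p(y)$. If $v=0$, then $p\mid A$ in all three cases, so the valuation stays $0$. If $v\ge1$, then $1-y^2\equiv1\pmod{p^2}$, and the three cases are as follows.

- For an increment, $y+\lambda A=y\,[1+\lambda(p-1)(1-y^2)^2]$. The bracket is $p$ modulo $p^2$, so the new valuation is $v+1$.
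- For a decrement, $y+\lambda A=(y/p)\,[p+\lambda(1-p)(1-y^2)^2]$. The bracket is $1$ modulo $p$, so the new valuation is $v-1$.
- For a zero test with $v=1$, the integer $y/p$ is coprime to $p$. So $p^2\mid A$, and the valuation stays $1$. If $v\ge2$, then $\lambda A\equiv1\pmod p$, and the valuation becomes $0$.

Legal operations are therefore simulated correctly. An illegal operation produces valuation $0$, and no later transition map changes it.

**Digit maps.** The set $\mathcal U$ consists of the transition maps and the maps

$$L_j(w)=6Q(w+r-j)-r,\qquad j=1,\dots,6Q .$$

For $w\le-r$ we have $L_j(w)\le2(w+r)-6Q-r\le2w$. For $w\ge w_{\min}$ we have $L_j(w)\ge6Q(w-6Q)\ge2w$. This proves (i).

Moreover, $L_j(-r-6Qb)=-r-6Q(6Qb+j)$. By induction, the orbit of $-r$ contains $-r-6Qb$ for every integer $b\ge0$.

**Proof of (ii).** If $e\in H$, the halting computation produces a positive $w\equiv r\pmod{6Q}$ in the orbit of $w_e$. Then $-w$ is in the orbit of $-r$.

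Conversely, let $w$ be in the orbit of $w_e$, with $-w$ in the orbit of $-r$. Modulo $Q$, every map preserves the set $\{-r,1\}$. So $-w$ lies in this set, and $w\equiv r$ or $w\equiv-1\pmod Q$.

Along the orbit of $w_e$, the residue is a state as long as we apply only transition maps whose source is the current state. Any other map sends the residue into $\{-r,1\}$ permanently. Now $-1$ is not a state, and neither $r$ nor $-1$ lies in $\{-r,1\}$. Hence $w\equiv r\pmod Q$, and $w$ comes from a sequence of transitions with matching states that ends in $u_h$.

A transition map sends $\{-r,1\}$ to $1$. So either $-w=-r$, or the last map used to reach $-w$ was a digit map. In both cases $w\equiv r\equiv4\pmod6$. Both valuations are therefore positive, no operation was illegal, and $e\in H$. ∎

### B.5 Proof of Proposition 3

Let $O(\alpha)$ and $O(\beta)$ be the orbits under the maps $\psi$. They are the images of the orbits of $w_e$ and $-r$ under $w\mapsto-1/w$.

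#### B.5.1 The halting case

By Proposition 2 and Equation 4, there is an increasing sequence of nonzero numbers from $\alpha$ to $\beta$ whose consecutive terms $a<b$ satisfy:

- $b=\psi(a)$ for some $\psi$, when both are negative;
- $b=-a$, for exactly one pair;
- $a=\psi(b)$ for some $\psi$, when both are positive.

For each pair in turn, raise $X$, then $Y$, then $Z$ from $a$ to $b$. This path is ordered.

While $X$ moves we have $Y=Z$, and while $Z$ moves we have $X=Y$. So $E_1=E_3=0$. While $Y$ moves we have $(X,Z)=(b,a)$. For a pair of equal signs, $\Pi(b,a)=0$. For the remaining pair, $X+Z=0$, and $\Pi(b,a)\ne0$ because each $\psi$ preserves signs. Hence $E_2=0$ and $W>0$, for any choice of $R$.

#### B.5.2 The non-halting case

Let $\nu=|\mathcal U|$. Choose an integer $\kappa\ge1$ such that every $\psi$ is $2^\kappa$-Lipschitz on $\Omega_0$, and put $\Lambda=(2\kappa+4)(4\nu+3)$.

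**Lemma 4.** *Let $e\notin H$. Suppose that $X$ and $Z$ have opposite signs at some time $t^*$, and let $\sigma=\min(|X(t^*)|,|Z(t^*)|)$. Then $E\ge\sigma^\Lambda$.*

*Proof.* We have $\sigma\le|\alpha|\le1/100$. Put $\delta=\sigma^{2\kappa+4}\le10^{-6}\sigma$, and suppose that $E<\sigma^\Lambda=\delta^{4\nu+3}$. Let $\ell=\min(X,Z)$ and $h=\max(X,Z)$. Both are continuous and nondecreasing.

**Step 1: rounds.** For times $t\le t'$, we claim:

- (A) If $Y(t')\le h(t)-\delta$, then $\ell(t')<\ell(t)+\delta$.
- (B) If $Y(t)\ge\ell(t')+\delta$, then $h(t')<h(t)+\delta$.
- (C) At all times, $\ell-2\delta\le Y\le h+2\delta$.

The penalty $E$ is symmetric in $X$ and $Z$. For (A), we may therefore assume $h(t)=X(t)$. Then $X-Y\ge\delta$ on $[t,t']$, so

$$\delta^2\big(Z(t')-Z(t)\big)\le E_3<\delta^3 .$$

This gives $\ell(t')\le Z(t')<\ell(t)+\delta$.

For (B), assume $\ell(t')=Z(t')$. Then $Y-Z\ge\delta$ on $[t,t']$. The bound on $E_1$ gives $h(t')=X(t')<X(t)+\delta\le h(t)+\delta$.

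For (C), suppose $Y(t)>h(t)+2\delta$. Since $h$ ends at $\beta$, there is a later time $t'$ with $h(t')=h(t)+\delta$. This contradicts (B). If instead $Y(t')<\ell(t')-2\delta$, an earlier time $t$ with $\ell(t)=\ell(t')-\delta$ contradicts (A).

**Step 2: good points.** For $u\in[\alpha,\beta]$, let $t_u$ be the first time at which $Y=u$. Write $\ell_u=\ell(t_u)$ and $h_u=h(t_u)$. Then

$$E_2=\int_\alpha^\beta\Pi(\ell_u,h_u)^2\,(\ell_u+h_u)^2\,du .$$

Call $u$ *good* if at least one of the $2\nu+1$ numbers

$$|\ell_u+h_u|,\qquad |h_u-\psi(\ell_u)|,\qquad |\ell_u-\psi(h_u)|$$

is less than $\delta$. At all other points the integrand is at least $\delta^{4\nu+2}$. Hence every subinterval of $[\alpha,\beta]$ of length $\delta$ contains a good point.

Call $u$ *central* if $\ell_u+2\delta\le u\le h_u-2\delta$. Below, applying (A) or (B) to points $u\le u'$ means applying it to the times $t_u\le t_{u'}$.

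**Step 3: the jump across zero.** Choose a good $u^*\in[0,\delta]$. If $t_{u^*}\ge t^*$, then $h_{u^*}\ge\sigma$, and (A) gives $\ell_{u^*}<-\sigma+\delta$. If $t_{u^*}\le t^*$, then $\ell_{u^*}\le-\sigma$, and (B) gives $h_{u^*}>\sigma-\delta$.

In both cases $\ell_{u^*}\le-\sigma/2$ and $h_{u^*}\ge\sigma/2$, so $u^*$ is central. Since the maps $\psi$ preserve signs, goodness forces

$$|\ell_{u^*}+h_{u^*}|<\delta. \tag{5}$$

**Step 4: recovering the previous round.** Let $u$ be central, with $a:=\ell_u\in[\alpha+5\delta,-\sigma/2]$. We find a central point $u_3$ and a map $\psi$ such that

$$|a-\psi(\ell_{u_3})|\le9\delta,\qquad \ell_{u_3}\le\tfrac32a. \tag{6}$$

First consider any good $v$ with $h_v\le a+2\delta$. Then $\ell_v\le h_v\le-\sigma/4$, so $|\ell_v+h_v|\ge\sigma/2$. By Equation 4, we also have $\psi(h_v)-\ell_v\ge|h_v|/2\ge\sigma/8$ for every $\psi$. So for some $\psi$,

$$|h_v-\psi(\ell_v)|<\delta,\qquad\text{and hence}\qquad \ell_v\le2\psi(\ell_v)<2a+6\delta. \tag{7}$$

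Put $u_1=a+\delta\le u$. Applying (B) to $u_1\le u$ gives $h_{u_1}>h_u-\delta\ge u+\delta$. So (A) applies to the same pair and gives $\ell_{u_1}>a-\delta$.

Choose a good $u_2\in[a-5\delta,a-4\delta]$. By (C), $\ell_{u_2}\le a-2\delta<\ell_{u_1}-\delta$. The conclusion of (A) thus fails for $u_2\le u_1$, so its hypothesis fails too. This means $h_{u_2}<u_1+\delta=a+2\delta$. Equation 7 now gives

$$\ell_{u_2}<2a+6\delta\le\min\big(a-20\delta,\ \tfrac32a\big).$$

The interval $[u_2-6\delta,u_2-5\delta]$ lies above $\ell_{u_2}+2\delta$, so it lies in $[\alpha,\beta]$. Choose a good point $u_3$ in it. Then $\ell_{u_3}\le\ell_{u_2}\le u_3-2\delta$. Applying (B) to $u_3\le u_2$, and then (C), gives

$$h_{u_3}>h_{u_2}-\delta\ge u_2-3\delta\ge u_3+2\delta .$$

So $u_3$ is central, and $a-8\delta<h_{u_3}\le h_{u_2}<a+2\delta$. Applying Equation 7 to $u_3$ proves Equation 6.

**Step 5: comparison with exact orbits.** Start from $a_0=\ell_{u^*}$, and repeat Step 4 until reaching some $a_J<\alpha+5\delta$. This gives maps $\psi_j$ with $|a_j-\psi_j(a_{j+1})|\le9\delta$. Each repetition multiplies $|a_j|$ by at least $3/2$, and $\sigma/2\le|a_j|\le1/2$. Hence $J\le2\log_2(1/\sigma)$.

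The point $a=\psi_0\circ\dots\circ\psi_{J-1}(\alpha)$ belongs to $O(\alpha)$ and satisfies

$$|a-\ell_{u^*}|\le9\delta\sum_{j<J}2^{\kappa j}+5\delta\,2^{\kappa J}\le14\,\delta\,\sigma^{-2\kappa}=14\sigma^4 .$$

Reversing time and negating all coordinates exchanges (A) with (B). The same argument therefore gives $b\in O(\beta)$ with $|b-h_{u^*}|\le14\sigma^4$. With Equation 5, we obtain

$$|a+b|\le29\sigma^4,\qquad |ab|\ge\sigma^2/16 .$$

Since $e\notin H$, Proposition 2 shows that $1/a+1/b$ is a nonzero integer. So $|a+b|\ge|ab|$, which is impossible for $\sigma\le1/100$. ∎

To finish the proof of Proposition 3, take $R=2\Lambda$ and an integer $C\ge1+\max_{\Omega_0^2}\Pi^2$. Neither depends on $e$. At a given time, let $s=|X-Z|\le\beta-\alpha\le1/2$.

If $s^R\le|X+Z|$, the integrand of $W$ is at most that of $E_2$.

Otherwise $|X+Z|<s^R\le s/2$. Then $X$ and $Z$ have opposite signs, and $\min(|X|,|Z|)\ge s/4\ge s^3$. Lemma 4 gives $E\ge s^{3\Lambda}\ge s^{2R}$. So the integrand of $W$ is at most $(C-1)E$.

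Integrating against $dY$, whose total mass is at most $1$, gives $W\le E_2+(C-1)E\le CE$. ∎

### B.6 Proof of Lemma 2

Put $d$ helper features in each level. Obtain a multilinear polynomial $\widehat P_j$ from $P_j$ by replacing each power $q_a^b$ with the product of the variables of the first $b$ helpers in level $a$.

For each $j$, add $k$ pairs of features in level $a_j$, with variables $p_{j,i}$ and $p'_{j,i}$. Define

$$G(\mathbf p)=\sum_{j=1}^J\widehat P_j(\mathbf p)\prod_{i=1}^k\big(p_{j,i}-p'_{j,i}\big).$$

Along any path, $\widehat P_j(\mathbf p)=P_j(\mathbf q)$ and $p_{j,i}=p'_{j,i}$. So for $|S|=k$, the derivative $G_S$ vanishes along the path unless $S$ takes exactly one feature from each pair of some block $j$. In that case $G_S=\pm P_j(\mathbf q)$ and $\tau_S=q_{a_j}$. Let $S_j$ consist of the unprimed features of block $j$.

Take the complete binary tree that tests every feature in turn at threshold $0$. Use the instance $\mathbf x=\mathbf 1$ and the background dataset $\{-1,1\}^n$. Give the leaf reached by $l\in\{-1,1\}^n$ the value $G(l)$. A known feature is set to $1$, and an unknown one is averaged over $\pm1$. By multilinearity, $g(T)=G(\mathbf 1_T)$, so $G$ is the multilinear extension of this tree's game. ∎

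### B.7 Proof of Theorem 2

It suffices to treat $m=3$. Further levels can hold unused features, and an ordered path extends to them by $q_a=q_3$.

**(a)** Since $X=Y$ at both ends of a path, integration by parts gives

$$E_3=-2\int Z(X-Y)\,dX+2\int Z(X-Y)\,dY .$$

Use Lemma 2 to realize

$$I_S=\int\big[(Y-Z)^2-2Z(X-Y)\big]\,dX,$$

$$I_{S'}=\int\Big[\Pi^2\big((X-Z)^{2R}/C-(X+Z)^2\big)-2Z(X-Y)\Big]\,dY .$$

Then $I_S-I_{S'}=E-W/C$. In the variables $\mathbf q$, the degrees are bounded independently of $e$, and the coefficients are fixed rational polynomials in $\alpha=-1/w_e$. So only the leaf values depend on $e$, and they are computable from it.

If $e\notin H$, Proposition 3 gives $I_S\ge I_{S'}$ on every path. If $e\in H$, it gives an ordered path with $I_S<I_{S'}$. This reduces the complement of $H$ to both validation problems.

Conversely, by Lemma 1, an invalid ranking fails on some lattice path, which is ordered in the ordered problem. On such a path the indices are computable rationals. So both problems are co-recursively enumerable.

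**(b)** Use Lemma 2 to realize the four integrals $E_1$, $E_2$, $E_3$ and $I_S=\varepsilon W/(3C)$. Up to sign, these are the only nonzero indices of order $k$.

If $e\notin H$, then $0\le I_S\le\varepsilon E/3\le\varepsilon\max_jE_j$ on every path. If $e\in H$, some ordered path has $I_S>0=E_1=E_2=E_3$. By Lemma 1, some ordered polynomial path then has $I_S>\max_jE_j\ge0$. An algorithm separating the two cases would decide $H$. ∎

### B.8 Proofs for Section 5

**Corollary 1.** Path values are admissible, as their description by arrival times shows. Conversely, suppose that the ranking holds on every path, and let $\phi$ be admissible. Add null features until every level has $K$ features.

By Weber's theorem [8], a rule on a finite player set that is linear, efficient, zero on null players and nonnegative on monotone games is a random-order value. That is, it equals the expected marginal contribution under some distribution on orders. By symmetry within levels, we may average this distribution over level-preserving relabelings.

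Condition on the sequence of levels in the order. The $n$ original features then occupy uniformly random distinct positions belonging to their levels. The sequence also describes a $K$-lattice path. Under the path value of this lattice path, the features choose their positions independently.

Two features choose the same position with probability at most $n^2/K$. Conditional on no such collision, the two distributions of positions agree. So each coordinate of $\phi(g)$ is within $4Bn^2/K$ of the same mixture of path values. Thus $\phi_i-\phi_j\ge-8Bn^2/K$ for all large $K$, and $\phi_i\ge\phi_j$. Theorems 1 and 2 with $k=1$ finish the proof. ∎

**Corollary 2.** For (i), the existence of a reversing polynomial path of a given degree is a first-order statement over the reals, so it is decidable. A computable degree bound would then decide validation.

For (ii), such certificates would make the valid instances recursively enumerable. The invalid instances already are, so validation would be decidable.

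For (iii), the leaf values in B.7(a) are polynomials in $\alpha$. If the valid leaf vectors formed a semialgebraic set, the valid values of $\alpha$ would form a finite union of points and intervals. Since $-1/w_e$ tends to $0$ from below, membership in $H$ would be constant for large $e$. This contradicts the undecidability of $H$. ∎

**Proposition 4.** Take $K=\lceil2^{k+3}n/\varepsilon\rceil$. By Lemma 1, the minimum over $K$-lattice paths exceeds the infimum by at most $\varepsilon B$.

These paths are the directed paths from $\mathbf 0$ to $\mathbf 1$ in an acyclic graph with $(K+1)^m$ vertices. In the ordered problem, keep only the ordered vertices. Each leaf contributes to $G$ a product of affine functions of distinct variables [3]. So the contribution of a grid edge to $I_S-I_{S'}$ is the integral of an explicit univariate polynomial, and can be computed exactly in polynomial time. Dynamic programming finds a path of least total weight. ∎
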